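# PRECONDITIONED INVERSE ITERATION FOR THE p-LAPLACIAN, 1 < p ≤ 2: A TEMPLE INEQUALITY AND THE OPTIMAL GAP EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze inverse iteration with inner solves of fixed relative accuracy γ < 1 for the p-Laplacian, 1 < p ≤ 2, on arbitrary bounded domains and finite weighted graphs. For Rayleigh quotients below λ₂ we prove a nonlinear Temple inequality and a convergence estimate. They involve only p, γ, the Rayleigh quotient and the eigenvalues λ₁, λ₂. For 0 < γ < 1 and initial Rayleigh quotients in the lower half of [λ₁, λ₂], the worst-case number of steps needed to halve the error is $(1-\lambda_1/\lambda_2)^{-s+o(1)}$. The lower bound is realized on graphs. The exponent s is explicit: it equals 1 for p = 2 and 1 + 2√3 for p = 4/3. For p > 2 linear convergence can fail even on a graph with two vertices.

## 1. Introduction

Let $1<p<\infty$. We consider the Rayleigh quotient

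$$\lambda(v)=\frac{J(v)}{H(v)},\qquad v\in V,\quad H(v)>0, \tag{1.1}$$

in two settings.

**(D)** $\Omega$ is a bounded connected open set of any dimension, $V=W_0^{1,p}(\Omega)$, $J(v)=\int_\Omega|\nabla v|^p$ and $H(v)=\int_\Omega|v|^p$.

**(G)** $V$ consists of the real functions on the vertices of a finite connected graph, and

$$J(v)=\sum_{\text{edges}}\omega_{ij}|v_i-v_j|^p+\sum_i k_i|v_i|^p,\qquad H(v)=\sum_i\rho_i|v_i|^p .$$

Here $\omega_{ij}>0$ and $k_i,\rho_i\ge0$. At least one $k_i$ and at least two $\rho_i$ are positive. The $k_i$ represent edges to a Dirichlet boundary.

The minimum $\lambda_1>0$ of (1.1) is attained at a positive eigenfunction $u$; see [14] for (D). We define $\lambda_2$ as the infimum, over all continuous paths from $u$ to $-u$ in $\{H>0\}$, of the largest Rayleigh quotient on the path. This is the mountain pass characterization of the second eigenvalue [7]. Only the definition will be used.

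Given $v$ with $\lambda=\lambda(v)$, inverse iteration minimizes the convex energy

$$E_v(z)=J(z)-\lambda H'(v)z .$$

In setting (D) this means solving $-\Delta_pz=\lambda|v|^{p-2}v$. The size of the residual of $v$ is measured by

$$\delta(v)=E_v(v)-\min E_v .$$

For $\gamma\in[0,1[$, a step of *preconditioned inverse iteration* (PINVIT) may return any $v'\in V$ with

$$E_v(v')-\min E_v\le\gamma^2\,\delta(v). \tag{1.2}$$

Thus a preconditioner is any procedure that reduces the energy error of the boundary value problem by the factor $\gamma^2$. It may change from step to step.

For $J(v)=(v,Av)$ and $H(v)=(v,v)$, condition (1.2) describes the ball of iterates $v-B^{-1}(Av-\lambda v)$ with $\|I-B^{-1}A\|_A\le\gamma$. Neymeyr [15] determined the largest Rayleigh quotient on all such balls. With

$$\kappa=1-\frac{\lambda_1}{\lambda_2},\qquad \theta=\frac{\lambda_2-\lambda}{\lambda_2-\lambda_1},\qquad\lambda'=\lambda(v'),$$

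the short form of his estimate due to Knyazev and Neymeyr [13] is

$$\frac{\lambda'-\lambda_1}{\lambda_2-\lambda'}\le\bigl(1-(1-\gamma)\kappa\bigr)^2\,\frac{\lambda-\lambda_1}{\lambda_2-\lambda},\qquad\lambda_1\le\lambda<\lambda_2 .$$

Its significance is that the mesh and the operator enter only through two eigenvalues. The proof rests on a lower bound for the residual on the level sets of the Rayleigh quotient [15, Part II, Theorem 2.1], which is a form of Temple's inequality [17].

We ask whether this principle survives for $p\ne2$, where there is no eigenvector expansion. It does for $p<2$, but with a different power of the gap. Define

$$S(x)=\frac{x^p+px+p-1}{(p-1)x^p+px^{p-1}+1},\qquad m=\sup_{x>0}S(x),\qquad s=1+m-\frac1m . \tag{1.3}$$

**Theorem 1.1.** *Let $1<p\le2$. There is a constant $c_p>0$, depending only on $p$, such that the following holds in both settings for every $v$ with $\lambda_1<\lambda=\lambda(v)<\lambda_2$.*

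(1) *The residual satisfies the Temple inequality*

$$\frac{\delta(v)}{H(v)}\ \ge\ c_p\,\theta^{m+3}\kappa^{s}\,(\lambda-\lambda_1). \tag{1.4}$$

(2) *Every $v'$ satisfying (1.2) has $H(v')>0$ and*

$$\Phi:=\frac{\lambda'-\lambda_1}{\lambda-\lambda_1}\ \le\ 1-c_p(1-\gamma^2)\,\theta^{m+3}\kappa^{s}. \tag{1.5}$$

*If $v\ge0$, then $\theta^{m+3}\kappa^s$ can be replaced by $\theta^{m+1}\kappa^m$ in both estimates.*

Since $\theta$ increases along the iteration, the bound (1.5) for the initial function is a convergence rate for all later steps.

The exponents of $\kappa$ are optimal. Let $N_\gamma(\kappa)$ be the least number of steps after which $\lambda-\lambda_1$ is guaranteed to be halved. The guarantee is to cover all problems (D) and (G) with relative gap at least $\kappa$, all initial functions with $\theta\ge\frac12$, and all sequences of iterates allowed by (1.2).

**Theorem 1.2.**

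(1) *For $1<p\le2$ and $0<\gamma<1$,*

$$\lim_{\kappa\to0}\frac{\log N_\gamma(\kappa)}{\log(1/\kappa)}=s .$$

*If only nonnegative iterates are admitted, the limit is $m$.*

(2) *For $1<p\le2$, the exponent $s$ in (1.4) and (1.5) cannot be lowered in setting (G), even for $\gamma=0$ and $\theta\ge\frac12$.*

(3) *For $p>2$ there are a graph with two vertices and functions $v$ with $\lambda(v)\to\lambda_1$ such that $\Phi\to1$ for all steps (1.2).*

Some values of the exponents are:

| $p$ | $2$ | $3/2$ | $4/3$ |
|---|---|---|---|
| $m$ | $1$ | $\approx2.30$ | $2+\sqrt3$ |
| $s$ | $1$ | $\approx2.86$ | $1+2\sqrt3$ |

Letting $x\to\infty$ in (1.3) gives $m\ge1/(p-1)$. Hence $s>m>1$ for $p<2$. In contrast to the linear case, the worst-case step count grows faster than $1/\kappa$, and sign changes of the iterates make it grow faster still.

Theorem 1.1 gives grid independent convergence for every family of difference schemes of the form (G) whose relative gaps stay away from zero. No regularity of the grid, the weights or the boundary is needed. Since $\theta\kappa=1-\lambda/\lambda_2$, it also gives the a posteriori bound

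$$\lambda_1\ \ge\ \lambda-c_p^{-1}\Bigl(1-\frac{\lambda}{\lambda_2}\Bigr)^{-m-3}\frac{\delta(v)}{H(v)} .$$

Inverse iteration for the p-Laplacian was introduced by Biezuner, Ercole and Martins [3], and in a finite-dimensional framework by Hein and Bühler [11]. Hynd and Lindgren [12] proved convergence of the exact iteration on bounded domains, without a rate. A related line of work bounds the distance from $v$ to the first eigenspace by $\lambda(v)-\lambda_1$. See [10, 4] for $p>2$ with constants depending on the domain, and [6, 18] for geometric constants and lower bounds on $\lambda_2-\lambda_1$. Inequality (1.4) takes the further step of bounding $\lambda(v)-\lambda_1$ by the residual. For $p\neq2$ we know of no earlier estimate of this kind in terms of $\lambda_1$ and $\lambda_2$ alone.

The known tools we use are Picone's identity [1], the two-sided estimate of its remainder ([16], and [9] for graphs), and the passage from a graph to its metric graph. The number $1/m$ is the symmetry coefficient of $|\cdot|^p$ in the sense of Bauschke, Bolte and Teboulle [2]. Deformations by power means are familiar from hidden convexity [8, 5]. The observation behind our proofs is that the symmetry coefficient determines for which powers these deformations decrease the Picone remainder.

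Section 2 develops the deformations. Section 3 proves Theorem 1.1 and an estimate for the eigenfunction approximations. Section 4 constructs the graphs of slowest convergence, and Appendix A treats $p>2$.

## 2. Deformations along the level sets of v/u

In Sections 2–4 we assume $1<p\le2$. In Sections 2 and 3, the constants $c,C$ and those implied by $\lesssim$, $\gtrsim$, $\approx$ depend only on $p$. We write $\langle a\rangle=|a|^{p-2}a$ and $v=v_+-v_-$.

### 2.1. Asymmetry of the Bregman distance

For numbers or vectors $a,b$ let

$$d(b,a)=|b|^p-|a|^p-p\langle a\rangle\cdot(b-a).$$

Taylor's formula gives the standard equivalences

$$d(b,a)\approx(|a|+|b|)^{p-2}|b-a|^2\approx\min\bigl\{|b-a|^p,\ |a|^{p-2}|b-a|^2\bigr\}. \tag{2.1}$$

In particular $d((1+x)a,a)\lesssim x^2|a|^p$ for real $x$, and $|b|^p\lesssim|a|^p+d(b,a)$.

**Lemma 2.1.** *For all vectors $a,b$ we have $d(b,a)\le m\,d(a,b)$.*

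*Proof.* For fixed $|a|$ and $|b|$, the difference of the two sides is affine in $a\cdot b$. It therefore suffices to treat collinear vectors. By homogeneity and continuity we may take $a=1$ and $b\in\mathbf R$. For $b=-x<0$ we have $d(b,1)/d(1,b)=S(x)\le m$. For $b\ge0$, concavity of $b^{p-1}$ gives

$$d(1,b)-(p-1)d(b,1)=p\bigl(2-p+(p-1)b-b^{p-1}\bigr)\ge0,$$

and $m\ge1/(p-1)$. □

Two exponents will be used throughout:

$$q=\frac{pm}{m+1},\qquad r=\frac p{m+1}.$$

They satisfy $q+r=p$, $q/r=m$ and $r\le1\le q$.

### 2.2. The ground state representation

We first give setting (G) a chain rule. Replace each edge by a unit interval with the measure $\omega_{ij}\,dt$. If $k_i>0$, attach to vertex $i$ a further unit interval with the measure $k_i\,dt$ and a zero boundary condition at its free end. Enlarge $V$ to the continuous, edgewise $W^{1,p}$ functions, and identify vertex functions with their linear interpolants.

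Interpolation leaves $H$ unchanged and does not increase $J$. Hence the enlargement changes neither $\lambda_1$ nor $\lambda_2$ nor $\min E_v$, and $u$ remains a minimizer. In both settings we can now write

$$J(z)=\int|\nabla z|^p\,d\sigma,\qquad H(z)=\int|z|^p\,d\rho ,$$

and $J'(u)=\lambda_1H'(u)$. Put

$$F(z)=J(z)-\lambda_1H(z),\qquad D_J(z,y)=\int d(\nabla z,\nabla y)\,d\sigma,\qquad D_H(z,y)=\int d(z,y)\,d\rho .$$

Fix $v$ with $\lambda_1<\lambda<\lambda_2$. The quantities $H(v)$, $\lambda(v)$ and $\delta(v)$ are continuous in $v$. For $\delta$, note that $\min E_v$ is a fixed multiple of a power of the dual norm of $\lambda H'(v)$. In setting (D) we may therefore prove (1.4) for Lipschitz functions $v$ of compact support, which can be taken nonnegative if $v\geq 0$. In both settings the function $w=v/u$ is then bounded. We abbreviate

$$\xi=u\nabla w,\quad d\pi=u^p\,d\rho,\quad\beta=\lambda-\lambda_1,\quad g=\lambda_2-\lambda_1,\quad F=F(v)=\beta H(v),\quad\mu=F/g .$$

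Thus $g-\beta=\theta g$, $\beta\mu\le F$ and $\lambda_2\mu=F/\kappa$.

Let $f$ be Lipschitz and piecewise $C^1$. Then $uf(w)\in V$, with gradient $f\nabla u+f'\xi$. Moreover $\xi=0$ holds $\sigma$-almost everywhere on each level set of $w$. Testing the equation for $u$ with $u|f(w)|^p$ gives Picone's identity

$$F(uf(w))=\int L_f\,d\sigma,\qquad L_f=d\bigl(f(w)\nabla u+f'(w)\xi,\ f(w)\nabla u\bigr). \tag{2.2}$$

For $f(w)=w$ we write $L$ in place of $L_f$.

Finally, let $\Gamma(z)=\lambda H(z)-J(z)$. Since $\Gamma(v)=0$, expanding $D_H$ gives

$$\Gamma(z)=E_v(v)-E_v(z)+\lambda D_H(z,v). \tag{2.3}$$

With $\delta=\delta(v)$ we obtain, for every $z\in V$,

$$\Gamma(z)\le\delta+\lambda_2D_H(z,v). \tag{2.4}$$

For $z=uf(w)$ the two quantities in (2.4) are

$$\Gamma(z)=\int(L-L_f)\,d\sigma+\beta\int(|f|^p-|w|^p)\,d\pi,\qquad D_H(z,v)=\int d(f,w)\,d\pi . \tag{2.5}$$

All our lower bounds for $\delta$ come from suitable choices of $f$.

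### 2.3. Monotonicity of the Picone remainder

**Lemma 2.2.** *Let $f(w)=\operatorname{sgn}(w)(|w|^\alpha+t)^{1/\alpha}$. At points where $w\ne0$ and $|w|^\alpha+t>0$, we have $L_f\le L$ in each of the following cases:*

(a) *$\alpha=q$ and $t\ge0$;*

(b) *$\alpha=r$ and $t\le0$.*

*Proof.* Fix the point and put $A=f\nabla u$, $B=A+f'\xi$ and $k=1/(\alpha|f|^\alpha)$. Since $f'=(|f|/|w|)^{1-\alpha}$, differentiation with respect to $t$ gives

$$\dot A=kA,\qquad\dot B=kB-\alpha k(B-A).$$

The function $d$ is $p$-homogeneous, and $\nabla_Bd(B,A)\cdot(B-A)=d(B,A)+d(A,B)$. Therefore

$$\frac{\partial}{\partial t}L_f=k\bigl((p-\alpha)\,d(B,A)-\alpha\,d(A,B)\bigr).$$

By Lemma 2.1 this is nonpositive for $\alpha=q$ and nonnegative for $\alpha=r$. At $t=0$ we have $L_f=L$. □

We also need a deformation that moves the nodal set. Fix $h\in C^1([0,\infty[)$ with

$$h(w)=\operatorname{sgn}(w-1)|w-1|^{2/p}\ \text{ on }[0,\tfrac32],\qquad h>0\ \text{ on }[\tfrac32,2],\qquad h(w)=w\ \text{ for }w\ge2 .$$

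Put $h_\tau(w)=\tau h(w/\tau)$ for $\tau>0$. By (2.1),

$$|h(w_+)|^p+w_-^p\approx d(w,1)\qquad\text{for all real }w. \tag{2.6}$$

**Lemma 2.3.** *For $f(w)=h_\tau(w)$ on $\{w>0\}$, and for $f(w)=-h_\tau(-w)$ on $\{w<0\}$, we have $L_f\lesssim L$, uniformly in $\tau$.*

*Proof.* The function $h$ satisfies $|h'|\lesssim1$ and $h'^2w^{2-p}\lesssim|h|^{2-p}$. Both bounds are invariant under scaling and reflection. Where $f'=0$ we have $L_f=0$. Elsewhere (2.1) gives

$$L_f\approx\min\{|f'\xi|^p,\ |f\nabla u|^{p-2}|f'\xi|^2\}\lesssim\min\{|\xi|^p,\ |w\nabla u|^{p-2}|\xi|^2\}\approx L .\qquad\square$$

### 2.4. Normalization of the iterate

The next lemma is the only place in the proof of Theorem 1.1 where the definition of $\lambda_2$ is used. Let $F_\pm=F(v_\pm)$ and $H_\pm=H(v_\pm)$, so that $F=F_++F_-$ and $H(v)=H_++H_-$. Let

$$F_0=\int_{\{0<w<2\}}L\,d\sigma,\qquad H_0=\int_{\{0<w<2\}}w^p\,d\pi .$$

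**Lemma 2.4.** *After multiplication of $v$ by a nonzero constant, which can be taken positive if $v\ge0$, the following hold:*

(a) $F_-\ge gH_-$;

(b) $\int d(w,1)\,d\pi\lesssim\mu$, *and in particular* $\pi\{w\le0\}\lesssim\mu$;

(c) $\theta\beta H_+\lesssim F_0+\beta H_0$.

*Proof.* Suppose $H_+>0$. The functions $u\max\{w,\tau\}$, $\tau\ge0$, join $v_+$ to a positive multiple of $u$. Along this path $F(\cdot)\le F_+$ by (2.2), and $H(\cdot)\ge H_+$. So the Rayleigh quotient does not exceed $\lambda(v_+)$. The same construction applies to $v_-$.

If both $F_+<gH_+$ and $F_-<gH_-$, these two paths and the segment from $v_+$ to $-v_-$ would join $u$ to $-u$ below the level $\lambda_2$. This is impossible, so (a) holds after a change of sign if necessary. From (a) and $F=\beta H(v)$ we get $H_+>0$ and $F_+\le\beta H_+$.

Next consider $uh_\tau(w_+)/(1+\tau)$ for $0<\tau<\infty$. By dominated convergence this is a continuous path in $V$, with limits $v_+$ at $\tau=0$ and $-u$ at $\tau=\infty$. Since $u$ is joined to $v_+$ below the level $\lambda_2$, some $\varphi=uh_\tau(w_+)$ satisfies $F(\varphi)\ge gH(\varphi)$. This is trivially so if $H$ vanishes somewhere on the path. Replacing $v$ by $v/\tau$, we may assume $\tau=1$. Lemma 2.3 gives

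$$g\int|h(w_+)|^p\,d\pi\le F_++CF_0 . \tag{2.7}$$

Together with (a) and (2.6), this proves (b).

The integral in (2.7) is at least $H_+-H_0$, and $F_+\le\beta H_+$. Hence $\theta gH_+\le CF_0+gH_0$. Multiplication by $\beta/g\le1$ gives (c). □

## 3. Convergence estimates

### 3.1. The estimate for the Rayleigh quotient

Let $v$ be normalized as in Lemma 2.4. Define $\eta\ge0$ and the energy $Z$ just below the nodal set by

$$\delta=\theta^2\kappa\,\eta\,F,\qquad Z(\tau)=\int_{\{-\tau<w<0\}}L\,d\sigma .$$

We insert three functions into (2.4). The first shrinks the negative part of $v$. The second flattens it near the nodal set. The third lifts $v$ towards $u$.

**Lemma 3.1.** *We have $H_-\lesssim\eta\mu$. More generally, for $0\le a\le p$,*

$$\int_{\{w<0\}}|w|^a\,d\pi\lesssim\eta^{a/p}\mu .$$

*Proof.* Let $z=v_+-(1-t)v_-$ with $0\le t\le1$. By Lemma 2.4(a),

$$\Gamma(z)=\bigl(1-(1-t)^p\bigr)(F_--\beta H_-)\ge t\theta gH_- ,\qquad D_H(z,v)\lesssim t^2H_- .$$

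Take $t=c\theta\kappa$ with $c$ small. Then (2.4) gives $\delta\gtrsim\theta^2\kappa gH_-$, which is the first claim. The second follows from Hölder's inequality and Lemma 2.4(b). □

**Lemma 3.2.** *For every $\tau>0$ we have $Z(\tau)\lesssim\delta+\tau^r\eta^{q/p}F$.*

*Proof.* Let $0<t\le\frac12$. Put $f(w)=w$ for $w\ge0$, and

$$f(w)=w(1-t\chi)^{1/r},\qquad\chi=\min\{1,(\tau/|w|)^r\},\qquad\text{for }w<0 .$$

On $\{-\tau<w<0\}$ we have $L_f=(1-t)^{p/r}L\le(1-t)L$. On $\{w<-\tau\}$ we have $|f|^r=|w|^r-t\tau^r$, so $L_f\le L$ by Lemma 2.2(b). For all $w<0$,

$$|w|^p-|f|^p\lesssim t\chi|w|^p\le t\tau^r|w|^q,\qquad d(f,w)\lesssim t^2\chi^2|w|^p\le t^2\tau^{2r}|w|^{q-r}.$$

Now (2.4), (2.5) and Lemma 3.1 yield

$$Z(\tau)\lesssim\frac\delta t+tB+\tau^r\eta^{q/p}F,\qquad B=\tau^{2r}\eta^{(q-r)/p}\,\frac F\kappa .$$

The infimum of $\delta/t+tB$ over $0<t\le\frac12$ is at most $C(\delta+\sqrt{\delta B})$. Since $\delta\le\kappa\eta F$ and $p+q-r=2q$, we have $\sqrt{\delta B}\le\tau^r\eta^{q/p}F$. □

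**Lemma 3.3.** *Let $0<t\le\frac12$ and $\tau=4t^{1/q}$. Then*

$$t\,\theta\beta H_+\lesssim\delta+Z(2\tau)+\tau^pF/\kappa .$$

*Proof.* Define the continuous function

$$f(w)=\begin{cases}-h_\tau(-w),&w\le0,\\[2pt] \bigl((1-t)w^q+\tau^q\bigr)^{1/q},&0\le w\le4,\\[2pt] w,&w\ge4 .\end{cases}$$

On $\{0<w<4\}$ we have $f\ge w$. By Lemma 2.2(a) and homogeneity we also have $L_f\le(1-t)^{p/q}L\le(1-t)L$ there. On $\{0<w<2\}$ we have $f^p\ge(1+t)w^p$.

On $\{-2\tau<w<0\}$, Lemma 2.3 gives $L_f\lesssim L$, and $|f|^p-|w|^p\ge-(2\tau)^p$. For $w\le-2\tau$ we have $f=w$. Hence (2.5) and Lemma 2.4(b) imply

$$\Gamma(uf(w))\ge t(F_0+\beta H_0)-CZ(2\tau)-C\tau^pF . \tag{3.1}$$

We apply (2.4) to $z=u\tilde f(w)$, where $\tilde f=f/f(1)$. Note that $1\le f(1)\le4$ and $f(1)=1+O(t)$. We claim that

$$d(\tilde f(w),w)\lesssim\tau^p\,d(w,1)\qquad\text{for all real }w. \tag{3.2}$$

Since $2q\ge p$, we have $t^2\lesssim\tau^p$. Also $d(w,1)\gtrsim1$ for $w\le\frac12$. There are four cases.

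- If $w\ge4$ or $w\le-2\tau$, then $\tilde f=(1+O(t))w$, so $d(\tilde f,w)\lesssim t^2|w|^p$.
- If $\frac12\le w\le4$, then $\tilde f'=1+O(t)$ and $\tilde f(1)=1$, so $d(\tilde f,w)\lesssim t^2(w-1)^2$.
- If $2\tau\le w\le\frac12$, then $\tilde f=(1+O((\tau/w)^q))w$, so $d(\tilde f,w)\lesssim w^p(\tau/w)^{2q}\le\tau^p$.
- If $|w|\le2\tau$ and $w\le\frac12$, then $|\tilde f|\lesssim\tau$, so $d(\tilde f,w)\lesssim\tau^p$.

This proves (3.2). By Lemma 2.4(b), $D_H(z,v)\lesssim\tau^p\mu$. Therefore

$$\Gamma(uf(w))=f(1)^p\,\Gamma(z)\le C(\delta+\tau^pF/\kappa).$$

Combining this with (3.1) and Lemma 2.4(c) proves the lemma. □

*Proof of Theorem 1.1.* Inequality (1.4) is equivalent to

$$\eta\gtrsim\theta^{m+1}\kappa^{m-1/m}. \tag{3.3}$$

The right-hand side is at most 1, so we may assume $\eta\le1$. If $H_-\ge H_+$, then $gH_-\ge F/2$, and Lemma 3.1 gives $\eta\gtrsim1$. So we may also assume $H_+\ge H_-$, that is, $\beta H_+\ge F/2$.

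We combine Lemmas 3.2 and 3.3. Since $r/q=1/m$ and $p/q=1+1/m$,

$$t\theta\ \lesssim\ \theta^2\kappa\eta+t^{1/m}\eta^{q/p}+\frac{t^{1+1/m}}\kappa\qquad\text{for }0<t\le\tfrac12 .$$

Choose $t=(c\theta\kappa)^m$, with $c$ so small that the last term is absorbed by the left-hand side. Using $\eta\le\eta^{q/p}$, we obtain

$$\theta^{m+1}\kappa^m\lesssim\theta\kappa\,\eta^{m/(m+1)},$$

which is (3.3).

If $v\ge0$, then $Z=0$ and $\beta H_+=F$. Lemma 3.3 with the same $t$ then gives $\delta\gtrsim\theta^{m+1}\kappa^mF$. This completes the proof of (1).

For (2), let $v$ be arbitrary again. By (1.2),

$$E_v(v')\le E_v(v)=(1-p)J(v)<0,$$

so $H(v')>0$. By (2.3) and (1.2),

$$(\lambda-\lambda')H(v')\ge(1-\gamma^2)\delta+\lambda D_H(v',v).$$

Moreover $H(v')\lesssim H(v)+D_H(v',v)$ by (2.1). Hence

$$\lambda-\lambda'\gtrsim\min\Bigl\{(1-\gamma^2)\frac{\delta}{H(v)},\ \lambda\Bigr\}. \tag{3.4}$$

Since $\lambda\ge\lambda-\lambda_1$, assertion (2) follows from (1). □

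### 3.2. The eigenfunction approximations

Let $\|v\|=J(v)^{1/p}$. The classical bound for the error in the energy norm remains valid up to a constant.

**Corollary 3.4.** *Let $1<p\le2$ and $\lambda_1<\lambda=\lambda(v)<\lambda_2$. Then*

$$\min_{a\in\mathbf R}\frac{\|v-au\|^2}{\|v\|^2}\le C_p\,\frac{1-\lambda_1/\lambda}{1-\lambda_1/\lambda_2}.$$

*Proof.* By continuity and homogeneity we may take $v$ as in Lemma 2.4. Since $F(u)=0$ and $F'(u)=0$,

$$D_J(v,u)=F+\lambda_1D_H(v,u)\lesssim F+\lambda_1\mu=\frac F\kappa=\frac{1-\lambda_1/\lambda}{\kappa}\,J(v)\le J(v).$$

In particular $J(u)\lesssim J(v)$ by (2.1). Hölder's inequality and (2.1) give

$$\|v-u\|^2\lesssim D_J(v,u)\,\bigl(J(v)+J(u)\bigr)^{2/p-1},$$

and the claim follows. □

Thus the normalized iterates approach the first eigenspace geometrically, with constants depending only on $p$, $\gamma$, $\kappa$ and the initial value of $\theta$.

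## 4. Graphs of slowest convergence

We now construct graphs on which the two monotonicity properties of Lemma 2.2 are almost equalities, one on each side of a node of the iterate. Write

$$(\mathcal Az)_i=\sum_j\omega_{ij}\langle z_i-z_j\rangle+k_i\langle z_i\rangle .$$

### 4.1. Chains with two geometric solutions

For $x,\zeta>0$ put $X=e^{-\zeta}$, $Y=e^{\zeta x}$ and

$$W=\frac{(1-X)^{p-1}X^{1-p}+(Y-1)^{p-1}Y^{1-p}}{(1-X)^{p-1}+(Y-1)^{p-1}} .$$

Then $Y^{1-p}<W<X^{1-p}$, and

$$K:=\langle X-1\rangle(W-X^{1-p})=\langle Y-1\rangle(W-Y^{1-p})>0 .$$

On the vertices $0,1,2,\dots$, give the edge $(j,j+1)$ the weight $\omega_j=W^j$, and let $k_j=KW^{j-1}$ for $j\ge1$. By the two formulas for $K$, both $X^j$ and $Y^j$ solve $(\mathcal Az)_j=0$ for $j\ge1$.

We have $WX^p<1<WY^p$. Define the *exponent* of the chain by

$$\nu=-\frac{\log(WY^p)}{\log(WX^p)}>0 .$$

As $\zeta\to0$ we have $\zeta^{-1}\log W\to(p-1)(1-x^p)/(1+x^{p-1})$, and hence $\nu\to S(x)$. Since $S(1/x)=1/S(x)$, there are chains with exponents $\nu_+$ and $\nu_-$ arbitrarily close to $m$ and $1/m$, respectively. Fix two such chains. From now on constants may also depend on them. The number

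$$\tilde s=1+\nu_+-\nu_-$$

can be made arbitrarily close to $s$.

We modify the first edge of each chain. With $T=Y/(Y-1)$, replace $\omega_0$ by $T^{1-p}$. Replace the values of the two solutions at vertex $0$ by $X+T(1-X)>0$ and $Y+T(1-Y)=0$, respectively. This preserves the fluxes $\omega_0\langle z_1-z_0\rangle$, and hence the equations for $j\ge1$.

Let $u$ be the multiple of the first solution with $u_0=1$. Let $z^0$ be the multiple of the second solution with $\omega_0\langle z^0_1\rangle=\pm1$ on the chain with exponent $\nu_\pm$. For small $\varepsilon>0$, cut each chain at the first index $l$ with $(WX^p)^l\le\varepsilon$. Then

$$\omega_{l-1}u_l^p\approx\varepsilon,\qquad\sum_{j<l}\frac1{\omega_ju_j^p}\lesssim\frac1\varepsilon,\qquad\Bigl|\frac{z_l^0}{u_l}\Bigr|^p\approx\varepsilon^{-1-\nu_\pm}. \tag{4.1}$$

### 4.2. Arms and stars

Glue the two chains at their vertices $0$ and call this vertex $Q$. Call the far end of the positive chain $P$, and that of the negative chain $R$. The resulting path is an *arm*. The fluxes of $z^0$ cancel at $Q$, and $z^0_Q=0$. So $(\mathcal Az^0)_Q=0$ for any value of $k_Q$.

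A *star* consists of finitely many copies of the arm, glued at $P$. We choose the masses by

$$\rho_Qu_Q^p=\rho_Ru_R^p=M_0,\qquad\rho_Pu_P^p=M,\qquad\rho_i=0\ \text{ elsewhere}.$$

At $P$ and at all copies of $Q$ and $R$ we define $k_i$ anew, by the equation $(\mathcal Au)_i=\rho_iu_i^{p-1}$. We fix $M_0$, independently of $\varepsilon$, so large that $k_Q\ge\rho_Q/2$. Since $u$ decreases along both chains,

$$0\le(k_R-\rho_R)u_R^p\lesssim\varepsilon,$$

and $k_P-\rho_P$ is positive and independent of $M$.

Now $u$ is a positive eigenfunction with eigenvalue $1$. Identity (2.2) uses only the eigenvalue equation, so it shows that $\lambda_1=1$. It also shows that $F(z)=J(z)-H(z)$ is a sum of nonnegative contributions $F^\circ(z)$ of the arms, and that these do not depend on $M$.

A *state* is a function $z$ on one arm with $z_P=z_P^0$. Let $J^\circ$ and $H^\circ$ be the parts of $J$ and $H$ belonging to one arm, without the terms containing $k_P$ and $\rho_P$. On states, $F^\circ$ and $J^\circ-H^\circ$ differ by a constant. For a state $z$ put

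$$e_z(y)=J^\circ(y)-(H^\circ)'(z)y .$$

Let $\hat z$ be the unique state minimizing $e_z$, and let $\delta^\circ(z)=e_z(z)-e_z(\hat z)$.

**Lemma 4.1.** *The following hold uniformly in $M$, in the number of arms, and in small $\varepsilon$.*

(a) *The relative gap of the star satisfies $\kappa\gtrsim\varepsilon$.*

(b) *$F^\circ(z^0)>0$ and $\delta^\circ(z^0)\lesssim\varepsilon^{\tilde s}F^\circ(z^0)$.*

(c) *Every state satisfies $\delta^\circ(z)\le F^\circ(z)-F^\circ(\hat z)\lesssim\delta^\circ(z)$.*

*Proof.* For a function $z$ on an arm, let $w=z/u$ and $\psi=\operatorname{sgn}(w)|w|^{p/2}$. Neighboring values of $u$ are comparable. On the edge $(j,j+1)$ the linear interpolants therefore satisfy

$$|u\nabla w|\approx u_j|w_{j+1}-w_j|,\qquad|w\nabla u|+|\nabla z|\lesssim u_j(|w_j|+|w_{j+1}|).$$

By (2.1) and (2.2), this edge contributes at least $c\,\omega_ju_j^p(\psi_{j+1}-\psi_j)^2$ to $F^\circ(z)$. The Cauchy–Schwarz inequality and (4.1) give

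$$F^\circ(z)\gtrsim\varepsilon\max_{i,j}(\psi_i-\psi_j)^2 . \tag{4.2}$$

Every path from $u$ to $-u$ contains a function $z$ with $z_P=0$. For this function, (4.2) summed over the arms gives $F(z)\gtrsim\varepsilon H(z)$. This proves (a).

By (4.1) and (4.2), $F^\circ(z^0)\gtrsim\varepsilon^{-\nu_+}$. At $z^0$, the partial derivatives of $e_{z^0}$ vanish at all vertices other than $P$ and $R$. With $w_R=z_R^0/u_R$, the derivative $b$ at $R$ satisfies $|bz_R^0|\lesssim\varepsilon|w_R|^p$. For a state $y$ with $y_R=(1+t)z_R^0$ we obtain

$$e_{z^0}(z^0)-e_{z^0}(y)=-btz^0_R-D_{J^\circ}(y,z^0)\le|w_R|^p\bigl(C\varepsilon|t|-M_0\,d(1+t,1)\bigr)\le C'\varepsilon^2|w_R|^p .$$

Thus $\delta^\circ(z^0)\lesssim\varepsilon^{1-\nu_-}$, and (b) follows.

As in (2.3), $F^\circ(z)-F^\circ(\hat z)=\delta^\circ(z)+D_{H^\circ}(\hat z,z)$. Since $k_i\ge\rho_i/2$,

$$D_{H^\circ}(\hat z,z)\le2D_{J^\circ}(\hat z,z)\le2m\,D_{J^\circ}(z,\hat z)=2m\,\delta^\circ(z).$$

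This proves (c). □

For a heavy center the arms decouple.

**Lemma 4.2.** *Fix $\varepsilon$ and the number of arms. Let $v$ and $y$ be composed of fixed states $v_a$ and $y_a$, one for each arm $a$. As $M\to\infty$ we have $\lambda(v)\to1$, $H(y)/H(v)\to1$, and*

$$E_v(v)-E_v(y)\to\sum_a\bigl(e_{v_a}(v_a)-e_{v_a}(y_a)\bigr),\qquad\delta(v)\to\sum_a\delta^\circ(v_a).$$

*The minimizer of $E_v$ converges to the function composed of the states $\hat v_a$.*

*Proof.* We have $H(v)=\rho_P|v_P|^p+O(1)$, and likewise for $y$. Also $\lambda(v)-1=F(v)/H(v)=O(1/M)$. Up to an additive constant, the terms of $E_v(z)$ containing $k_P$ and $\rho_P$ are

$$\rho_P\,d(z_P,v_P)+(k_P-\rho_P)|z_P|^p-p(\lambda(v)-1)\rho_P\langle v_P\rangle z_P .$$

The last two terms have bounded coefficients, while $\rho_P\to\infty$. The remaining part of $E_v$ converges locally uniformly to $\sum_a e_{v_a}$. The minimizers are therefore bounded, and their values at $P$ tend to $v_P$. Every limit point of them minimizes $\sum_a e_{v_a}$ under the constraint $z_P=v_P$. All assertions follow. □

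### 4.3. Optimality of the exponents

*Proof of Theorem 1.2, (1) and (2).* Define states by $z^{k+1}=\widehat{z^k}$.

First take a single arm, $v=z^0$ and $\gamma=0$. By Lemmas 4.1 and 4.2, as $M\to\infty$ we have $\theta\to1$ and

$$1-\Phi\ \to\ 1-\frac{F^\circ(z^1)}{F^\circ(z^0)}\lesssim\varepsilon^{\tilde s},\qquad\text{while}\quad\kappa\gtrsim\varepsilon .$$

Since $\tilde s$ is arbitrarily close to $s$, the exponent in (1.5) cannot be lowered. By (3.4), the same holds for (1.4). This proves (2).

For (1), Theorem 1.1 gives $N_\gamma(\kappa)\le C_p(1-\gamma^2)^{-1}\kappa^{-s}$. For the lower bound we keep most arms in the slow state $z^0$ and release them one at a time.

Apply (1.4) to a single arm and let $M\to\infty$. This gives $\delta^\circ(z)\gtrsim\varepsilon^sF^\circ(z)$ for every state. Hence $\delta^\circ(z^0)>0$. By Lemma 4.1(c), both $F^\circ(z^k)$ and $\delta^\circ(z^k)$ tend to zero. Choose $I$ with

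$$F^\circ(z^I)\le\tfrac12F^\circ(z^0),\qquad\delta^\circ(z^I)\le\delta^\circ(z^0).$$

By Lemma 4.1(c),

$$\Sigma:=\sum_{k<I}\delta^\circ(z^k)\gtrsim F^\circ(z^0).$$

By Lemma 4.1(b), for small $\varepsilon$ there is an integer $n$ with

$$n\gtrsim\gamma^2\varepsilon^{-\tilde s},\qquad n\,\delta^\circ(z^0)<\gamma^2\Sigma .$$

Take a star with $n+I-1$ arms. Initially, $n$ arms are in the state $z^0$, and one arm is in each of the states $z^1,\dots,z^{I-1}$. In each of $n$ steps, advance one arm from $z^k$ to $z^{k+1}$ for every $k=0,\dots,I-1$, and leave the other arms unchanged. There are always $n-1$ unchanged arms, each in the state $z^0$ or $z^I$. By Lemma 4.2, each step $v\mapsto v'$ satisfies

$$\lim_{M\to\infty}\bigl(E_v(v')-\min E_v\bigr)\le n\,\delta^\circ(z^0)<\gamma^2\Sigma\le\gamma^2\lim_{M\to\infty}\delta(v).$$

For large $M$, all $n$ steps therefore satisfy (1.2), and the initial function has $\theta\ge\frac12$.

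The initial value of $F(\cdot)$ is at least $nF^\circ(z^0)$, and each step lowers it by at most $F^\circ(z^0)$. After $\lfloor n/3\rfloor$ steps at least two thirds of it remain. The ratios of the values of $H$ tend to $1$, so for large $M$ the error $\lambda-\lambda_1$ has not yet been halved. By Lemma 4.1(a),

$$N_\gamma(c\varepsilon)\gtrsim\gamma^2\varepsilon^{-\tilde s}\qquad\text{for all small }\varepsilon .$$

Letting $\tilde s\to s$ proves the first limit in (1).

For nonnegative iterates, Theorem 1.1 gives the upper bound with exponent $m$. For the lower bound, omit the negative chain from the arm. The only nonzero derivative of $e_{z^0}$ at $z^0$, apart from the one at $P$, is then at $Q$ and equals $-p$. Hence

$$\delta^\circ(z^0)\le\sup_t\,(pt-k_Q|t|^p)\lesssim1 ,$$

so Lemma 4.1 holds with $\nu_+$ in place of $\tilde s$. All $z^k$ are nonnegative, since $e_z(|y|)\le e_z(y)$ for $z\ge0$ and the minimizer is unique. The rest of the argument is unchanged, and $\nu_+$ is arbitrarily close to $m$. □

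## 5. Conclusion

For $1<p\le2$ and Rayleigh quotients below $\lambda_2$, a boundary value solver of fixed relative accuracy yields an eigensolver for the p-Laplacian. Its convergence rate depends on the domain or graph only through $\lambda_1$ and $\lambda_2$. This central feature of the linear theory therefore does not require linearity. The dependence on the gap does change, and its worst-case exponent is $1+m-1/m$.

We have not optimized $c_p$ or the power of $\theta$. The exponent of $\kappa$ is shown to be optimal on weighted graphs, and it may be smaller for special classes of domains. Conforming finite element spaces in two or more dimensions are not covered. The cost of achieving (1.2) is a separate question about the boundary value problem.

## Appendix A. Failure for p > 2

*Proof of Theorem 1.2 (3).* Let

$$J(v)=|v_1|^p+|v_1-v_2|^p+|v_2|^p,\qquad H(v)=|v_1|^p+|v_2|^p .$$

Then $\lambda_1=1$ and $\lambda_2=1+2^{p-1}$. For $v=(1+\varepsilon,1-\varepsilon)$ we have $\lambda-\lambda_1\approx\varepsilon^p$. The residual $b=J'(v)-\lambda H'(v)$ is $O(\varepsilon^{p-1})$.

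Since $p>2$, we have $D_J(z,v)\gtrsim|z-v|^2$ for all $z$, uniformly for small $\varepsilon$. Every step (1.2) satisfies

$$0\le E_v(v)-E_v(v')=-b\cdot(v'-v)-D_J(v',v),$$

so $|v'-v|=O(\varepsilon^{p-1})$. Identity (2.3) holds for all $p$ and now gives $\lambda-\lambda'=O(\varepsilon^{2p-2})$. Hence $1-\Phi=O(\varepsilon^{p-2})\to0$. □
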